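# A common-flow hierarchy is worst-case optimal among linear Steiner tree relaxations of polynomial size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many linear relaxations of polynomial size are known for the Steiner problem in networks, and they have been compared pairwise in detail. We compare one family of relaxations with all possible ones. Its $h$-th member describes the common flows to all sets of at most $h$ terminals, together with the order in which these flows split. Its second member is at least as strong as the common-flow relaxation of Polzin and Vahdati Daneshmand. Suppose that some linear relaxation of polynomial size, with constraints independent of the edge costs, has integrality gap $\rho$ on undirected networks. We prove that for every $\varepsilon>0$ some member of the family has gap at most $(1+\varepsilon)\rho$. No complexity assumption is used, and the competing relaxation need not be symmetric or constructible. The required $h$ depends only on $\varepsilon$ and the degree of the polynomial, but it is very large.

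*Keywords:* Steiner problem; Relaxation; Integrality gap; Extended formulation

## 1. Introduction

The Steiner problem in networks asks for a cheapest tree containing a given set of terminals. Polzin and Vahdati Daneshmand [19] ordered its classical linear relaxations by strength. At the top they placed a new one, $LP_{F^2}$, which records the flow common to each pair of terminals. It was the strongest relaxation of polynomial size known to them. This raises the question whether common flows are only one useful device among many, or whether they account for everything that polynomial size can achieve.

For worst-case integrality gaps, we show that they account for everything. We extend $LP_{F^2}$ to relaxations $LP_{TF^h}$ of size $O(|R|^h|E|)$ for fixed $h$. Their gaps converge to the infimum of the gaps of **all** cost-independent linear relaxations of polynomial size (Theorem 9).

Earlier work on gaps in undirected networks concerns particular relaxations. The flow relaxation $LP_F$ has gap at least $6/5$ [23] and below 2 [3]; Paschmanns and Traub [17] give the bound 1.898. The hypergraphic relaxation has gap at most $\ln 4$ [2,10]. Extensions of the common-flow idea to larger terminal sets appear in [18], and a path-based hierarchy in [8]. For constraint satisfaction problems, the Sherali–Adams hierarchy is optimal among linear programs of polynomial size [4,15]. There are also recent size lower bounds for approximate formulations of the directed Steiner problem [13] and the travelling salesman problem [25]. We know of no earlier optimality theorem for a family of Steiner tree relaxations in undirected networks.

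The proof passes through relaxations that pack small sets of terminals (Section 3). Section 4 shows that common flows simulate these relaxations, Section 5 compares them with an arbitrary relaxation, and Section 6 combines the two results.

Several ideas are borrowed. Flows indexed by a laminar family occur in [22] and go back to the recursion of Dreyfus and Wagner [6]. Section 4.1 uses sunflowers in the manner of Razborov [20] and of representative families [16]. The distinction between large and small codegrees in Section 4.3 comes from the theory of hypergraph packing, see Kahn and Kayll [14]. Section 5 follows the strategy of [4,12,15].

### 1.1. Definitions

A network is a connected undirected graph $G=(V,E)$ with costs $c\ge0$, terminals $R$ and a root $z_1\in R$. We put $R_1=R\setminus\{z_1\}$ and assume $R_1\neq\emptyset$. The minimum cost of a tree containing $R$ is $\mathrm{opt}$. The arc set $A$ contains both orientations of every edge.

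A *relaxation* $LP$ assigns to each $(G,R,z_1)$ a system of linear equations and inequalities, and a linear map from its solutions to nonnegative vectors $X\in\mathbb R^E$. Neither may depend on $c$. The minimum $v(LP)$ of $c\cdot X$ must be at most $\mathrm{opt}$ for all $c$. Arbitrary real coefficients are allowed. The *size* is the number of inequalities, and the *gap* is the least $\rho$ with $\mathrm{opt}\le\rho\,v(LP)$ on all networks. By continuity, it makes no difference whether zero costs are admitted. As in [19], a relaxation is *stronger* than another if its value is never smaller.

A *topology* on a finite set $B$ is a maximal laminar family $\tau$ of nonempty subsets of $B$. Thus it is a rooted binary tree with leaf set $B$, where each node is identified with the set of leaves below it. For $B'\subseteq B$, the nonempty sets $S\cap B'$ with $S\in\tau$ form the restriction $\tau|B'$. Every topology on a subset of $B$ is contained in a topology on $B$.

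Put $\tau^0=\tau\cup\{\emptyset\}$. A *split* is an ordered pair of disjoint members of $\tau^0$ whose union is in $\tau^0$. For $\emptyset\ne P\subseteq B$, let $\mathrm{top}_\tau(P)$ be the smallest node containing $P$, and let
$$\mathrm{span}_\tau(P)=\{S\in\tau : S\cap P\ne\emptyset,\ S\subseteq \mathrm{top}_\tau(P)\}.$$
The span of the empty set is empty. Square brackets around a statement denote its indicator.

## 2. Common flows with topologies

We use variables $p^\tau$, $y_a^{\tau,S}$ and $s_v^{\tau,S',S''}$. Here $\tau$ is a topology on a set $B\subseteq R_1$ with $|B|\le h$, $S\in\tau^0$, $(S',S'')$ is a split of $\tau$, $a\in A$ and $v\in V$.

$$\boxed{LP_{TF^h}}\qquad c(x):=\sum_{a\in A}c_ax_a\to\min,$$

$$p^{\emptyset}=1,\qquad x_a=y_a^{\emptyset,\emptyset},\qquad p,y,s\ge0,\tag{1.1}$$

$$\begin{aligned}&\sum_{a\in\delta^-(v)}y_a^{\tau,S}-\sum_{a\in\delta^+(v)}y_a^{\tau,S}+\sum_{(S',S'')}\big([S'=S]+[S''=S]-[S'\cup S''=S]\big)s_v^{\tau,S',S''}\\&\qquad=\big([v\in R_1,\ S=B\cap\{v\}]-[v=z_1,\ S=B]\big)p^\tau\qquad(\text{all }v,\tau,S),\end{aligned}\tag{1.2}$$

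$$p^\tau=\sum p^{\hat\tau},\qquad y_a^{\tau,S}=\sum y_a^{\hat\tau,\hat S},\qquad s_v^{\tau,S',S''}=\sum s_v^{\hat\tau,\hat S',\hat S''}.\tag{1.3}$$

The equations (1.3) are imposed for all $B\subseteq\hat B\subseteq R_1$ with $|\hat B|\le h$. Each sum runs over the indices on $\hat B$ that restrict to the index on the left. The value $X_e$ is the sum of $x$ over the two orientations of $e$.

The variable $p^\tau$ says that the paths to $B$ separate in the order $\tau$. In that case $y_a^{\tau,S}$ says that $a$ is used and that the terminals of $B$ behind it are exactly $S$. The variables $s$ count splits.

**Lemma 1.** *For fixed $h$, $LP_{TF^h}$ is a relaxation of size $O(|R|^h|E|)$. It is stronger than $LP_F$ for $h\ge1$ and stronger than $LP_{F^2}$ for $h\ge2$.*

**Proof.** Take a Steiner arborescence whose leaves are terminals, and send the set $R_1$ from the root. At each vertex, divide the arriving set by binary splits into the sets behind the outgoing arcs and, at a vertex of $R_1$, its own singleton. The sets that occur form a topology on $R_1$. Intersecting everything with $B$ and counting gives a solution of the same cost.

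For $B=S=\{z_k\}$, (1.2) describes a unit flow $y^k$ to $z_k$, and $y^k\le x$ by (1.3). For $B=S=\{z_k,z_l\}$ it describes a nonincreasing flow $\check y^{kl}$, and (1.3) gives $\check y^{kl}\le y^k,y^l$ and $y^k+y^l-\check y^{kl}\le x$. For $B=\emptyset$ it gives the flow-balance constraints. These are the constraints of $LP_{F^2}$. □

Summing (1.2) over $v$, and working down from the node $B$, we obtain
$$\sum_{v}\big(s_v^{\tau,S',S''}+s_v^{\tau,S'',S'}\big)=p^\tau\qquad\text{for sibling nodes }S',S''\text{ of }\tau.\tag{2}$$

## 3. Packing relaxations

Throughout Sections 3–5 we fix a network, a feasible solution of $LP_{TF^h}$, a nonempty set $U\subseteq R_1$ of size $u$, and an even number $k$. Let $G^+$ arise from $G$ by adding an edge of cost 1 from $z_1$ to each $t\in U$. For $K\subseteq U$, let $w(K)$ be the minimum cost of a tree in $G^+$ containing $K\cup\{z_1\}$.

A *block* is a nonempty subset of $U$ with at most $k$ elements, and a *packing* is a family of disjoint blocks. A *fractional packing* is a vector $\lambda\ge0$ on the blocks with $\sum_{K\ni t}\lambda_K\le1$ for all $t$. Its cost is
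$$w(\lambda)=\sum_K\lambda_Kw(K)+\sum_{t\in U}\Big(1-\sum_{K\ni t}\lambda_K\Big).$$
The total weight $\sum_K\lambda_K$ is at most $u$. Removing weight $\theta$ increases the cost by at most $k\theta$. The *codegree* of two terminals is the weight of the blocks containing both.

The next notion is of Sherali–Adams type [21]. An *$\ell$-local packing* assigns numbers $m(\mathcal S)$ to the packings with at most $\ell$ blocks. For each $B\subseteq U$ with $|B|\le\ell$, there must be a random packing $\mathcal M$ with $\Pr(\mathcal S\subseteq\mathcal M)=m(\mathcal S)$ whenever all blocks of $\mathcal S$ meet $B$. By Möbius inversion, this is equivalent to $m(\emptyset)=1$ and
$$m[\mathcal A,B]:=\sum_{\mathcal S\supseteq\mathcal A}(-1)^{|\mathcal S\setminus\mathcal A|}m(\mathcal S)\ge0\qquad(|B|\le\ell),\tag{3}$$
where $\mathcal A$ and $\mathcal S$ are packings all of whose blocks meet $B$. The numbers $m_K=m(\{K\})$ form a fractional packing, whose cost we call $w(m)$.

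By (1.1) and (1.3), the $p^\tau$ are consistent probability distributions. Suppose a function $F$ of the topologies on $U$ depends only on $\tau|B$, where $|B|\le h/2$. We write $\tilde{\mathbb E}F$ for its mean under the distribution on $B$. This does not depend on the choice of $B$, because the union of two choices has at most $h$ elements.

A *rule of width $D$* assigns a packing $\mathcal M$ to each topology $\tau$ on $U$ and each value of an independent random seed. For each $t$, the block containing $t$, or its absence, must be determined by the seed and $\tau|N_t$, for a fixed set $N_t$ of at most $D$ terminals.

**Lemma 2.** *For a rule of width $D$ and $h\ge2\ell D$, the numbers $m(\mathcal S)=\tilde{\mathbb E}\Pr(\mathcal S\subseteq\mathcal M)$ form an $\ell$-local packing.*

**Proof.** Given $B$, draw a topology on $\bigcup_{t\in B}N_t$ according to $p$, extend it to $U$, and apply the rule. □

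Finally, let $\Gamma$ be a graph on $U$. Let $\lambda^\Gamma_P$ be the weight of the blocks $K$ for which $P$ is a component of $\Gamma[K]$, and put
$$\mathrm{def}_\Gamma(\lambda,m)=\sum_P\max\{0,\lambda^\Gamma_P-m_P\}.$$
This function is convex in $(\lambda,m)$ and nondecreasing in $\lambda$. Suppose $\Gamma'\subseteq\Gamma$, and split every block produced by a rule into its $\Gamma'$-components. The values $m'$ of the new rule satisfy
$$\mathrm{def}_{\Gamma'}(\lambda,m')\le k\,\mathrm{def}_\Gamma(\lambda,m).\tag{4}$$

## 4. Relationship between common flows and packings

We now turn the flow solution into a local packing of almost the same cost. Terminals that often share a block are coordinated through the topologies. Terminals that rarely share a block need no coordination. In this section, *bounded* means bounded in terms of the parameters of the statement, independently of the network.

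### 4.1. Blocks that respect the topologies

Let $\mathcal W$ be a family of subsets of $U$, called *windows*. Suppose that each window has at most $D$ elements, and that each terminal of $U$ lies in at least one and at most $D$ windows.

**Lemma 3.** *If $h$ is large enough in terms of $k$ and $D$, there are weights $\mu(K,\tau)\ge0$, for blocks $K$ and topologies $\tau$ on $U$, such that*
$$\sum_{K,\tau}\mu(K,\tau)w(K)\le c(x)+2u/k,\tag{5.1}$$
$$\sum_{K\ni t}\sum_\tau\mu(K,\tau)=1\qquad(t\in U),\tag{5.2}$$
*and, for every window $W$, topology $\sigma$ on $W$ and node $S\in\sigma$,*
$$\sum\{\mu(K,\tau):\tau|W=\sigma,\ S\in\mathrm{span}_\sigma(K\cap W)\}\le p^\sigma.\tag{5.3}$$

**Proof.** (I) *The dual program.* Minimize the left side of (5.1) subject to (5.2) and (5.3). The dual has variables $\pi_t$ and $\beta(\sigma,S)\ge0$. Put
$$b(K,\tau)=\sum_{W\in\mathcal W}\ \sum_{S\in\mathrm{span}_{\tau|W}(K\cap W)}\beta(\tau|W,S),\qquad f(K)=\min_\tau b(K,\tau).$$
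The dual constraints are $\pi(K)\le w(K)+f(K)$ for all blocks $K$. Zero is dual feasible, so it suffices to show that every dual solution satisfies
$$\pi(U)-\sum_{\sigma,S}\beta(\sigma,S)p^\sigma\le c(x)+2u/k.\tag{6}$$

Let $N(K)$ be the union of the windows meeting $K$. Call $K$ and $K'$ *apart* if $N(K)\cap N(K')=\emptyset$. In that case $f(K\cup K')=f(K)+f(K')$, since topologies on disjoint sets can be combined freely. For $C\subseteq S\in\tau^0$ define
$$\mathrm{cr}(C,\tau,S)=\sum_{W\in\mathcal W}\sum\{\beta(\tau|W,S'):S'\in\tau|W,\ S'\subseteq S,\ S'\cap C\ne\emptyset\}.$$
This is also additive over sets that are apart, and $\mathrm{cr}(C,\tau,S)\ge b(C,\tau)\ge f(C)$.

(II) *Potentials.* Let $g_v(K)$ be $\pi(K)-2|K|/k$ minus the minimum cost of a tree in $G$ containing $K\cup\{v\}$. It is superadditive on disjoint sets. For $|C|+i\le k$ define
$$\bar g_v(C,i)=\min_{|Y|\le k-|C|-i}\ \max\{g_v(C\cup Q)-f(Q):|Q|=i,\ Q\text{ apart from }C\cup Y\},$$
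where $Y,Q\subseteq U$ and $\max\emptyset=-\infty$. Informally, $C$ is completed by $i$ terminals that can be moved out of the way of any small set $Y$.

If $C_1,C_2$ are disjoint and $|C_1|+|C_2|+i_1+i_2\le k$, then
$$\bar g_v(C_1\cup C_2,i_1+i_2)\ge\bar g_v(C_1,i_1)+\bar g_v(C_2,i_2).\tag{7}$$
Indeed, given $Y$, choose $Q_1$ against $Y\cup C_2$, then $Q_2$ against $Y\cup C_1\cup Q_1$, and take $Q_1\cup Q_2$. Moreover,
$$\bar g_v(C,i)\le f(C)\qquad\text{if }|C|+i>k/2\text{ or }v=z_1.\tag{8}$$
To see this, apply the dual constraint to $K=C\cup Q$. A tree containing $K\cup\{v\}$ costs at least $w(K)-1$, and at least $w(K)$ if $v=z_1$. In either case $g_v(K)\le f(K)=f(C)+f(Q)$.

For a topology $\tau$ on $U$ and $S\in\tau^0$, set
$$\varphi_v(\tau,S)=\max\{\bar g_v(C,i)-\mathrm{cr}(C,\tau,S):C\subseteq S,\ |C|+i\le k/2\}.$$
The pair $(\emptyset,0)$ shows that $\varphi_v\ge0$.

(III) *Each $\varphi_v$ depends on boundedly many terminals.* Call $(C,i)$ *redundant* if $\bar g_v(C,i)=-\infty$, or if $C=C'\cup P$ with $P\ne\emptyset$ apart from $C'$ and
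$$\bar g_v(C',i+|P|)\ge\bar g_v(C,i)-f(P).$$
In the latter case $\mathrm{cr}(C,\tau,S)\ge\mathrm{cr}(C',\tau,S)+f(P)$. So the maximum defining $\varphi_v$ is attained at an irredundant pair.

We claim that the number of irredundant pairs is bounded. Fix $|C|$ and $i$. Regard $C$ as the set of its components under the relation "not apart". This relation has bounded degree, so each terminal lies in boundedly many possible components. By the sunflower lemma [7], a sufficiently large family of sets of size at most $k$ contains any prescribed number of sets whose pairwise intersections coincide.

Too many irredundant pairs would thus give sets $C_j=C'\cup P_j$, where the $P_j$ are nonempty, apart from $C'$, and share no component. With enough of them, every $Y$ with $|Y|\le k$ is apart from some $P_j$. Choose $Q$ for $(C_j,i)$ against $Y$, and use $Q\cup P_j$ for $C'$. This gives
$$\bar g_v(C',i+|P_1|)\ge\min_j\big(\bar g_v(C_j,i)-f(P_j)\big).$$
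The minimizing pair is therefore redundant, a contradiction.

Let $B_v$ be the union of $N(\{v\}\cap U)$ and the sets $N(C)$ of the irredundant pairs. Its size is bounded, and $\varphi_v(\tau,S)$ depends only on $\tau|B_v$ and $S\cap B_v$. We take $h\ge2\max_v|B_v|$.

(IV) *Summation.* The potentials satisfy four inequalities.

- For an arc $a$ from $v'$ to $v$ we have $g_v\le g_{v'}+c_a$, and hence $\varphi_v-\varphi_{v'}\le c_a$.
- By (8), $\varphi_{z_1}\le0$.
- For $t\in U$, the pair $(\{t\},0)$ gives $\varphi_t(\tau,\{t\})\ge\pi_t-2/k-\sum_{W\ni t}\beta(\tau|W,\{t\})$.
- For a split $(S_1,S_2)$ with union $S$,
$$\varphi_v(\tau,S_1)+\varphi_v(\tau,S_2)-\varphi_v(\tau,S)\le\sum_{W\subseteq B_v,\ W\text{ meets }S_1\text{ and }S_2}\beta(\tau|W,S\cap W).$$

For the last inequality, take irredundant maximizers $(C_1,i_1)$ and $(C_2,i_2)$. The right side bounds the amount by which $\mathrm{cr}(C_1\cup C_2,\tau,S)$ exceeds $\mathrm{cr}(C_1,\tau,S_1)+\mathrm{cr}(C_2,\tau,S_2)$. Now apply (7). Either the combined pair is admissible for $\varphi_v(\tau,S)$, or by (8) its value is at most $0\le\varphi_v(\tau,S)$.

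Multiply (1.2) for $B=B_v$ by $\varphi_v(\tau,S)$, and sum over all $v,\tau,S$. By (1.3), applied to $B_v\cup B_{v'}$, the arc terms total at most $c(x)$. By (1.3) and (2), the split terms total at most $\sum_{|S|\ge2}\beta(\sigma,S)p^\sigma$. The right side is at least $\pi(U)-2u/k-\sum_{|S|=1}\beta(\sigma,S)p^\sigma$. This proves (6). □

### 4.2. Coordination along a graph of bounded degree

**Lemma 4.** *For all $k,\Delta$ and $\eta>0$ there is $D$ such that the following holds if $h$ is large enough in terms of $k,\Delta,\eta$. For every graph $\Gamma$ on $U$ of degree at most $\Delta$, there are a fractional packing $\lambda$ and a rule of width $D$, with values $m$, such that*
$$w(\lambda)\le c(x)+2u/k\qquad\text{and}\qquad\mathrm{def}_\Gamma(\lambda,m)\le\eta u.$$

**Proof.** All distances are taken in $\Gamma$. Put $\theta=\eta/(6k)$. For a radius $r\geq 1$, call the blocks of diameter at most $r$ *pieces*, and let $\mathcal P$ be their set. Choose $\delta\in(0,1/2]$, depending only on $r$ and the parameters, such that $\delta|\mathcal P|\le\theta u$. Put $J=\lceil\delta^{-2}\rceil$ and $\bar r=2^{J+1}r$.

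(I) *Choice of $r$.* Consider the first $\lceil k^2/\theta\rceil$ terms of the sequence $r_0=1$, $r_{a+1}=2\bar r_a$. Apply Lemma 3 with all balls up to a bounded radius as windows. This radius is chosen to cover the balls used below, for each of the radii $r_a$. Put $\lambda_K=\sum_\tau\mu(K,\tau)$.

A block contains fewer than $k^2$ pairs. So for some $r=r_a$, the blocks containing a pair at distance in $(r,2\bar r]$ have weight at most $\theta u$. Set these blocks aside. Each remaining block consists of pieces that are more than $2\bar r$ apart. Let $\lambda'_P$ be the weight of the remaining blocks of which $P$ is one of these pieces.

Fix a terminal $t_P$ in each piece, and measure distances between pieces by these terminals. Say that $P$ *covers* $P_0$ if $\mathrm{top}_\tau(P_0)\in\mathrm{span}_\tau(P)$. This depends only on $\tau|(P\cup P_0)$.

(II) *Weights depending on the topology.* For a window $W\supseteq P$, consider the remaining pairs $(K,\tau')$ in which $P$ is a piece of $K$ and $\tau'|W=\tau|W$. Let $q_P^W(\tau)$ be their $\mu$-weight divided by $p^{\tau|W}$, with $0/0=0$. By (5.3), $0\le q_P^W\le1$. These functions have mean $\lambda'_P$ and form a martingale along increasing windows.

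Let $W_i(t)$ be the ball of radius $i\bar r$ around $t$. For $i\geq1$, let $e_{P,i}$ be the $L_2$-norm of $q_P^{W_{2i+2}(t_P)}-q_P^{W_{2i}(t_P)}$. Martingale increments are orthogonal, so the average of $e_{P,i}$ over $i\le I$ is at most $I^{-1/2}$. Put
$$q_P=\min\{q_P^{W_{2i+1}(t)}:\mathrm{dist}(t,t_P)\le\bar r\}.$$
The minimum has at most a bounded number $D'$ of terms, and their windows lie between $W_{2i}(t_P)$ and $W_{2i+2}(t_P)$. Hence $0\le\lambda'_P-\tilde{\mathbb E}q_P\le D'e_{P,i}$. With $I=\lceil(D'/\delta)^2\rceil$, we can fix $i\le I$ such that
$$\sum_P(\lambda'_P-\tilde{\mathbb E}q_P)\le\delta|\mathcal P|\le\theta u.\tag{9}$$

A remaining block has at most one piece within distance $\bar r$ of a given $P_0$. Thus (5.3) for the window $W_{2i+1}(t_{P_0})$ gives, for every $\tau$ and $P_0$,
$$\sum\{q_P(\tau):P\text{ covers }P_0,\ \mathrm{dist}(P,P_0)\le\bar r\}\le1.\tag{10}$$

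(III) *The rule.* Given $\tau$, order the pieces by decreasing size of their tops, breaking ties in a fixed way. If the spans of two pieces share a node, the earlier piece covers the later one, and their order is determined by the restriction of $\tau$ to their union. We make four rounds of deletions.

(a) Delete the pieces with $q_P<\delta$.

(b) Choose $j\in\{1,\dots,J\}$ uniformly and put $r'=2^jr$. Delete $P_0$ if it is covered by a survivor of (a) at distance in $(r',2r']$. By (10), this has probability at most $1/(\delta J)\le\delta$.

Among the survivors, call $P$ a *predecessor* of $P_0$ if it is earlier, covers $P_0$, and is within distance $r'$. Of two intersecting pieces, one is a predecessor of the other. The same holds for two predecessors of a piece $P_0$: their spans share the top of $P_0$, and their distance is at most $2r'$, hence at most $r'$ by (b).

(c) Mark each survivor independently with probability $\delta$. Delete the marked pieces and their predecessors.

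(d) Fix a bounded $M$ with $(1-\delta)^M\le\delta$. Delete $P_0$ if at least $M$ other pieces can be reached from it by predecessor steps among the survivors of (c).

To bound the probability of (d), form the chain $P_0,P_1,\dots$ in which $P_{a+1}$ is the latest predecessor of $P_a$ before round (c). Every other predecessor of $P_a$ is a predecessor of $P_{a+1}$. So all reachable pieces lie on the chain, and a step jumping over $P_a$ ends at a predecessor of $P_a$. A mark on any of $P_1,\dots,P_M$ therefore prevents deletion in (d). Thus (d) deletes $P_0$ with probability at most $\delta$.

Now process the survivors in order. If no predecessor of $P$ has been selected, select $P$ with probability $q_P/(1-\sum q_{P'})$, where the sum runs over its surviving predecessors. This is a probability by (10). The predecessors exclude each other, so by induction $P$ is selected with probability exactly $q_P$. The selected pieces are disjoint. By (d), each decision involves only a ball of bounded radius, so this is a rule of bounded width.

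(IV) *The loss.* For every $\tau$,
$$0\le q_P-\Pr(P\text{ is selected})\le3\delta+\delta\,q_P\,\big|\{P_0:P\text{ covers }P_0,\ \mathrm{dist}(P,P_0)\le\bar r\}\big|.$$
Apply $\tilde{\mathbb E}$, sum over $P$, and regroup the last terms by $P_0$. By (10) the total is at most $4\delta|\mathcal P|\le4\theta u$. With (9), the selection probabilities fall short of the $\lambda'_P$ by at most $5\theta u$ in total. Finally, split the selected pieces into their $\Gamma$-components. Including the blocks set aside in (I), we get $\mathrm{def}_\Gamma\le6k\theta u=\eta u$. □

### 4.3. Pairs of small codegree

**Lemma 5.** *For all $k,\ell,\Delta$ and $\varepsilon\in(0,1)$ there is $\zeta>0$ with the following property. Let $\Gamma$ have degree at most $\Delta$, let $\lambda$ be a fractional packing in which nonadjacent terminals have codegree at most $\zeta$, and let $m$ be a $k\ell$-local packing. Then there is an $\ell$-local packing $m'$ with*
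$$w(m')\le w(\lambda)+k\big(\mathrm{def}_\Gamma(\lambda,m)+3\varepsilon u\big).$$

**Proof.** We choose $\delta$ small, then $J$ large, and then $\zeta$ small. Put $r_j=9^jk$ for $1\le j\le J$. Components and distances refer to $\Gamma$.

First reduce $\lambda$ until $\lambda^\Gamma_P\le m_P$ for all $P$. This removes weight at most $\mathrm{def}_\Gamma(\lambda,m)$. Next remove the blocks with a component $P$ such that $m_P<\delta$. Each terminal lies in boundedly many connected blocks, so this removes at most $\varepsilon u$ for small $\delta$. Finally remove the blocks with two components within distance $r_J$. This removes at most $\varepsilon u$ for small $\zeta$. From now on we consider only blocks of positive weight, and give the value 0 to packings containing other blocks.

Given a packing $\mathcal Q$ of at most $k\ell$ connected blocks, group its members by the transitive closure of "distance at most $r_j$". Let $m^j(\mathcal Q)$ be the product of the values of $m$ on the groups. For a packing $\mathcal S$, let $\mathcal S'$ be the family of components of its blocks, and put $\lambda_{\mathcal S}=\prod_{K\in\mathcal S}\lambda_K$. Define
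$$\hat m(\mathcal S)=\frac{\lambda_{\mathcal S}}{\prod_{P\in\mathcal S'}m_P}\cdot\frac1J\sum_{j=1}^Jm^j(\mathcal S').$$
Then $\hat m(\emptyset)=1$ and $\hat m_K=\lambda_K$. We show that $\hat m$ nearly satisfies (3).

Fix $\mathcal A$ and $B$ as in (3). Put $B_0=B\setminus\bigcup\mathcal A$ and $Z=B\cup\bigcup\mathcal A$, so that $|Z|\le k\ell$. Every block of $\mathcal S\setminus\mathcal A$ meets $B_0$. Call the component containing its first terminal in $B_0$ its *head*. Call $\mathcal S$ *generic* if the other components of these blocks are farther than $r_J+k$ from $Z$ and farther than $r_J$ from each other. Then each of them is a group by itself, and its factors in $\hat m(\mathcal S)$ cancel.

Suppose blocks are chosen one after another, each through a prescribed terminal $t\in B_0$. The choices at each step have total weight at most 1. A choice that violates the distance conditions contains, outside the component of $t$, one of boundedly many terminals determined by $Z$ and the earlier choices. Such a terminal is not adjacent to $t$. So the violating choices have weight $O(\zeta)$, with a constant that may depend on $\delta$ and $J$.

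Up to this error, we can drop the nongeneric $\mathcal S$, and then sum freely over the blocks with given heads. We obtain
$$\frac{\hat m[\mathcal A,B]}{\lambda_{\mathcal A}}=\frac{1}{J\prod_{P\in\mathcal A'}m_P}\sum_{j=1}^JM_j+O(\zeta),\qquad M_j=\sum_{\mathcal Q}m^j(\mathcal A'\cup\mathcal Q)\prod_{P\in\mathcal Q}\Big(-\frac{\lambda_P^\Gamma}{m_P}\Big).$$
Here $\mathcal Q$ runs over the packings of connected blocks that meet $B_0$ and avoid $\bigcup\mathcal A$, and $0/0=0$.

For all but $(k\ell)^2$ indices $j$, no distance within $Z$ lies in $(r_j/3,3r_j]$. For such $j$, "distance at most $r_j/3$" is an equivalence relation on $Z$. Two members of $\mathcal A'\cup\mathcal Q$ are then in the same group exactly when they meet the same class. So $M_j$ is a product over the classes $Z'$. If $\mathcal M$ is the random packing that $m$ provides for $Z'$, the factor of $Z'$ is
$$\mathbb E\Big(\big[\text{all members of }\mathcal A'\text{ inside }Z'\text{ are in }\mathcal M\big]\prod_{P\in\mathcal M,\ P\cap B_0\cap Z'\ne\emptyset}\big(1-\lambda^\Gamma_P/m_P\big)\Big)\ge0.$$
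For the other indices, $|M_j|$ is bounded independently of $J$. Choosing $J$ and then $\zeta$, we ensure
$$\hat m[\mathcal A,B]\ge-\tfrac12\varepsilon(4\ell)^{-\ell}\lambda_{\mathcal A}.$$

Now let $m^0(\mathcal S)=(4\ell)^{-|\mathcal S|}\lambda_{\mathcal S}$. Then
$$m^0[\mathcal A,B]\ge m^0(\mathcal A)\big(2-(1+\tfrac1{4\ell})^\ell\big)\ge\tfrac12(4\ell)^{-\ell}\lambda_{\mathcal A}.$$
Hence $m'=(1-\varepsilon)\hat m+\varepsilon m^0$ satisfies (3). Since $(1-\varepsilon)\lambda_K\le m'_K\le\lambda_K$, this last step loses weight at most $\varepsilon u$. □

### 4.4. The simulation

Lemma 4 chooses $\lambda$ after $\Gamma$, whereas Lemma 5 needs $\Gamma$ to contain the pairs of large codegree in $\lambda$. Averaging resolves this.

**Theorem 6.** *If $h$ is large enough in terms of $k$ and $\ell$, there is an $\ell$-local packing $m'$ with $w(m')\le c(x)+3u/k$.*

**Proof.** Put $\varepsilon=1/(6k^2)$ and $I=k/\varepsilon$. Let $\zeta_0=1$, and let $\zeta_{a+1}<\zeta_a$ be a constant that Lemma 5 admits for $\Delta=k/\zeta_a$. Put $J=\lceil2k/(\varepsilon\zeta_I)\rceil$.

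Start with the empty graph $\Gamma_1$. For $j=1,\dots,J$, apply Lemma 4 to $\Gamma_j$ with $\eta=\varepsilon/k$, obtaining $\lambda^j$ and a rule. Form $\Gamma_{j+1}$ by adding to $\Gamma_j$ the pairs whose codegree in $\lambda^j$ exceeds $1/J$. All these graphs have degree at most $kJ^2$. For any pair $e$, its codegrees in those $\lambda^j$ with $e\notin\Gamma_j$ sum to at most 2, because all but the last are at most $1/J$.

The codegrees of the average of the $\lambda^j$ sum to at most $ku$. So for some $a<I$, those in $(\zeta_{a+1},\zeta_a]$ sum to at most $\varepsilon u$. Let $\Gamma$ consist of the pairs of codegree above $\zeta_a$. Its degree is at most $k/\zeta_a$.

Delete all blocks containing a pair whose codegree in the average lies in $(\zeta_{a+1},\zeta_a]$. From each $\lambda^j$, also delete the blocks containing a pair of $\Gamma\setminus\Gamma_j$. The average loses weight at most $\varepsilon u+2|\Gamma|/J\le2\varepsilon u$. Call the new average $\lambda$.

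On the remaining blocks of $\lambda^j$, the graphs $\Gamma$ and $\Gamma\cap\Gamma_j$ agree. Choose $j$ uniformly, run the $j$-th rule, and split its blocks into $(\Gamma\cap\Gamma_j)$-components. This is a rule of bounded width, so by Lemma 2 it gives a $k\ell$-local packing $m$. By (4) and convexity, $\mathrm{def}_\Gamma(\lambda,m)\le\varepsilon u$. Lemma 5 now yields
$$w(m')\le c(x)+2u/k+6k\varepsilon u=c(x)+3u/k.\qquad\square$$

## 5. Relationship between packings and arbitrary relaxations

We hide the set $U$ among many copies of its terminals, and show that a small relaxation of the enlarged network cannot exclude a local packing.

### 5.1. An inequality for product functions

Let $\chi_{\mathcal S}(\mathcal M)=[\mathcal S\subseteq\mathcal M]$. Let $\chi_{\mathcal A,B}(\mathcal M)$ indicate that the blocks of $\mathcal M$ meeting $B$ are exactly $\mathcal A$. For a signed measure $L$ on packings, $L(F)$ denotes the integral of $F$ and $\|L\|$ the sum of the absolute weights. Call $L$ *$j$-positive* if $L(\chi_{\mathcal A,B})\ge0$ whenever $|B|\le j$.

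Let $H$ be the number of blocks. Fix integers $\ell,N\ge1$ and $\gamma\ge2$, and put $b=\ell H^2(2\gamma)^{4k+4}$ and $\Omega=\{1,\dots,N\}$. A *table* $T$ holds, for each block $K$, a list of $b$ entries from $\Omega^K$.

A packing $\mathcal M$ defines a random pair $(T,\xi)$ as follows. Draw $T$ and $\xi\in\Omega^U$ uniformly and independently. Then, for each $K\in\mathcal M$, overwrite a random entry of the list of $K$ by $\xi|K$. Since the blocks are disjoint, both $T$ and $\xi$ remain uniform. Equivalently, one may draw $T$ first and let each $\xi|K$, for $K\in\mathcal M$, be a random entry of its list.

For a function $f$ from tables to $[0,1]$ and a set $Y\subseteq\Omega^U$, let $F_{f,Y}(\mathcal M)$ be the mean of $f(T)[\xi\in Y]$.

**Lemma 7.** *If $Y$ has density $y$ and $L$ is $j$-positive, where $j\le\ell$, then $L(F_{f,Y})\ge-\|L\|\gamma^{-j}\sqrt y$.*

**Proof.** We prove this for all subsets of $U$ in place of $U$, keeping the same tables. We use induction on the size of the subset and then on $|Y|$. Since $0\le F_{f,Y}\le y$, we may assume $j\ge1$ and $y>0$. For $\alpha\in\Omega^B$, let $Y_\alpha\subseteq\Omega^{U\setminus B}$ be the slice of $Y$ at $\alpha$.

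(I) *Some slice with $B\ne\emptyset$ has density $y'>(2\gamma)^{2|B|}y$.* Let $Y'=\{\xi\in Y:\xi|B=\alpha\}$, which has density $a=y'N^{-|B|}$. For a packing $\mathcal A$ of blocks meeting $B$, put $Z=B\cup\bigcup\mathcal A$. Give each packing $\mathcal M'$ of $U\setminus Z$ the weight that $L$ gives to $\mathcal A\cup\mathcal M'$. The resulting measures $L_{\mathcal A}$ are $(j-|B|)$-positive, and their norms sum to $\|L\|$. Moreover,
$$F_{f,Y'}(\mathcal A\cup\mathcal M')=N^{-|B|}\,\mathbb E_{\alpha'}F_{f',Y_{\alpha'}}(\mathcal M').$$
Here $\alpha'$ is a uniform extension of $\alpha$ to $Z$, and $f'$ is the mean of $f$ after the overwriting prescribed by $\mathcal A$ and $\alpha'$. Induction and concavity of the square root give
$$L(F_{f,Y'})\ge-\|L\|\gamma^{|B|-j}N^{-|B|}\sqrt{y'}\ge-\|L\|\gamma^{-j}\frac{a}{2\sqrt y}.$$
Add the inductive bound for $Y\setminus Y'$, and use $\sqrt{y-a}+a/(2\sqrt y)\le\sqrt y$.

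(II) *There is no such slice.* Let $\bar f$ be the mean of $f$. By Cauchy–Schwarz, $F_{f,Y}\le\sqrt{\bar fy}$, so we may assume $\bar f>\gamma^{-2j}$.

For a function $g$ on $\Omega^K$, let $D_Kg$ be its mean over the list of $K$ minus its mean over $\Omega^K$. Put $q=2\ell$. Symmetrization and Khintchine's inequality give $\|D_Kg\|_q\le2\sqrt{q/b}\,\|g\|_q$. By Fubini's theorem, these bounds multiply for disjoint blocks.

Let $g_{\mathcal S}(\alpha)$ be the density of $Y_\alpha$, for $\alpha\in\Omega^{\bigcup\mathcal S}$. The second description of $(T,\xi)$ gives
$$F_{f,Y}=\sum_{\mathcal S}a_{\mathcal S}\chi_{\mathcal S},\qquad a_{\mathcal S}=\mathbb E_T\Big(f\cdot\Big(\prod_{K\in\mathcal S}D_K\Big)g_{\mathcal S}\Big),\qquad a_\emptyset=\bar fy.$$
We have $g_{\mathcal S}\le(2\gamma)^{2k|\mathcal S|}y$ and $\bar f^{-1/q}\le\gamma$. So for $\mathcal S\ne\emptyset$, Hölder's inequality yields
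$$|a_{\mathcal S}|\le\gamma\bar fy\big(2(2\gamma)^{2k}\sqrt{q/b}\big)^{|\mathcal S|}\le a_\emptyset(\gamma H)^{-|\mathcal S|}.$$
Thus $\sum_{|\mathcal S|=i}|a_{\mathcal S}|\le a_\emptyset\gamma^{-i}$.

If $|\mathcal S|\le j$, let $B$ contain one terminal from each block of $\mathcal S$. Then $\chi_{\mathcal S}=\chi_{\mathcal S,B}$ and $\sum_{\mathcal A}\chi_{\mathcal A,B}=1$, so $0\le L(\chi_{\mathcal S})\le L(1)$. The terms with $|\mathcal S|\le j$ therefore contribute at least $a_\emptyset L(1)(1-\sum_{i\ge1}\gamma^{-i})\ge0$. The others contribute at least $-\|L\|y\gamma^{-j}$. □

### 5.2. The comparison

**Theorem 8.** *Suppose some relaxation of size $O(|V|^d)$, with an integer $d\ge2$, has gap at most $\rho$. Let $\ell=(dk+1)(4k+5)$. Then $w(U)\le\rho\,w(m)$ for every $\ell$-local packing $m$.*

**Proof.** Define
$$L(F)=\sum_{|\mathcal S|\le\ell}m(\mathcal S)\sum_{\mathcal A\subseteq\mathcal S}(-1)^{|\mathcal S\setminus\mathcal A|}F(\mathcal A).$$
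Then $L(\chi_{\mathcal S})=m(\mathcal S)$ for $|\math�al S|\le\ell$, so $L$ is $\ell$-positive by (3). We keep the network and $m$ fixed, put $N=\gamma b$, and let $\gamma\to\infty$.

*The enlarged network.* Take a complete graph whose terminals are a root and the pairs in $U\times\Omega$. For each block $K$, fix a tree of cost $w(K)$ in $G^+$ containing $K\cup\{z_1\}$. For each $\alpha\in\Omega^K$, add a copy of this tree on new nonterminal vertices. Let $G_{K,\alpha}$ consist of this copy, an edge from the copy of $z_1$ to the root, and edges from the copy of each $t\in K$ to $(t,\alpha_t)$. The graph has $n=O(N^k)$ vertices.

For $\xi\in\Omega^U$, map each $(t,\xi_t)$ to $t$, the tree copies with $\alpha=\xi|K$ to their originals, and every other vertex to $z_1$. Let $c_\xi(e)$ be the distance in $G^+$ between the images of the ends of $e$. Every Steiner tree then costs at least $w(U)$. The graph $G_{K,\xi|K}$ costs $w(K)$, and every $G_{K,\alpha}$ costs at most $|\{t\in K:\alpha_t=\xi_t\}|$.

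For a table $T$, let $X_T$ be the sum of the incidence vectors of the graphs $G_{K,\alpha}$ over all entries, plus the root edges of the terminals occurring in no entry. Then $X_T$ dominates a Steiner tree, and $c_\xi\cdot X_T\le\Theta:=kbH+u$. Under the distribution defined by $\mathcal M$, the mean of $c_\xi\cdot X_T$ is
$$F(\mathcal M)=b\sum_Ke_K+\sum_{K\in\mathcal M}(w(K)-e_K)+\sum_{t\notin\bigcup\mathcal M}\theta_t.$$
Here $e_K\in[0,k/N]$ is the mean cost of an entry that is not overwritten. The number $\theta_t\in[0,1]$ is the mean contribution of the root edge of $(t,\xi_t)$ when $\mathcal M$ misses $t$. Neither depends on $\mathcal M$. Hence $L(F)\le w(m)+kH/\gamma$.

*The factorization.* We use Yannakakis's argument [24]. For all $c\ge0$, the value of the relaxation is at most $c\cdot X_T$. By separation, it therefore has a solution with image $X'_T\le X_T$. Write $v_\xi$ for its value at $c_\xi$, so that
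$$c_\xi\cdot X_T-w(U)/\rho=c_\xi\cdot(X_T-X'_T)+(c_\xi\cdot X'_T-v_\xi)+(v_\xi-w(U)/\rho).$$
By duality, the middle term is a sum, over the inequalities of the relaxation, of a multiplier depending on $\xi$ times a slack depending on $T$.

The whole expression is thus a sum of $O(n^d)$ products of a nonnegative function of $T$ and a nonnegative function of $\xi$. Each product is at most $\Theta$. It is therefore $\Theta$ times an average of functions $f(T)[\xi\in Y]$ with $0\le f\le1$. Lemma 7 gives
$$w(m)+kH/\gamma-w(U)/\rho\ge-O(n^d\Theta\gamma^{-\ell}).$$
Since $n^d\Theta=O(\gamma^{dk(4k+5)+4k+4})=O(\gamma^{\ell-1})$, the right side tends to 0. □

## 6. Optimality of the hierarchy

Theorems 6 and 8 leave an additive error proportional to the number of terminals. We make it a relative error by separating the length scales of the network.

**Theorem 9.** *For every $d$ and $\varepsilon>0$ there is $h$ with the following property. If some relaxation of size $O(|V|^d)$, in the sense of Section 1.1, has gap at most $\rho$, then $LP_{TF^h}$ has gap at most $(1+\varepsilon)\rho$.*

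**Proof.** Since $LP_F$ has gap at most 2 [9], we may assume $\rho\le2$. We may also assume that $d\ge2$ is an integer and that $c>0$. Let $\delta\le1/8$ be a small power of 2, and put $s=10/\delta^2$ and $k=6\cdot2^s$. Take $\ell$ from Theorem 8 and $h$ from Theorem 6. Fix an optimal solution of $LP_{TF^h}$.

For $\alpha>0$, join two terminals if their distance is at most $2\alpha$, and call the resulting components *$\alpha$-classes*. Let $\nu(\alpha)+1$ be their number. The integral of $\nu$ is half the cost of a minimum spanning tree of the distance network on $R$, so it is at most $\mathrm{opt}$. Hence
$$\sum_{i\in\mathbb Z}2^i\nu(2^i)\le2\,\mathrm{opt}.\tag{11}$$

Regard edges as line segments, and call the distance of a point from $R$ its *height*. Fix a residue modulo $s$. For each $i$ in this residue class consider the *band* $[\alpha,\beta]=[2^i,2^{i+s}]$. Let $c'_e$ be the length of the part of $e$ whose height lies in the band. The height has slope $\pm1$ along edges, so the vectors $c'$ of all bands sum to at most $c$.

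(I) *One band.* Suppose $\nu(\alpha)\geq1$, and put $\kappa=\delta\beta$. Let $U$ contain one terminal from each $\alpha$-class that misses $z_1$. Apply Theorems 6 and 8 to the fixed solution, with costs $c'/\kappa$. We get a forest $F$ in $G$ containing $U\cup\{z_1\}$, with $j+1$ components, such that
$$c'(F)+\kappa j\le\rho\big(c'(x)+3\kappa\nu(\alpha)/k\big).\tag{12}$$
Suppose every $\alpha$-class is already connected. We claim that every $\beta$-class can be connected at an additional cost, measured by $c$, of at most
$$(1+2\delta)\big(c'(F)+\kappa j\big)+2\alpha\nu(\alpha)+2\beta\nu(\kappa/2).\tag{13}$$

Subdivide the edges at heights $\alpha$ and $\beta$. The points of height at most $\alpha$ form one connected region for each $\alpha$-class. Contract each region to a *class node*, and keep only the part of $F$ inside the band.

Consider the resulting components that contain a class node. If one of them reaches height $\beta$, it costs at least $\beta-\alpha\ge\beta/2$. Otherwise it contains the image of a whole component of $F$. So there are at most $j+1+2c'(F)/\beta$ such components.

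In each of them take a tree that spans its class nodes and has no other leaves. The degrees of the class nodes sum to at most $2\nu(\alpha)$. Extend every edge ending at a class node to a nearest terminal, at cost $\alpha$. So far we have paid at most $c'(F)+2\alpha\nu(\alpha)$.

At most $j+2c'(F)/\beta$ paths of length at most $\kappa$ now connect every $(\kappa/2)$-class. At most $\nu(\kappa/2)$ further paths of length at most $2\beta$ connect every $\beta$-class. This proves (13).

(II) *All bands.* Start with a band so low that all classes are singletons, and continue until one class remains. This connects $R$, so the sum of (13) over these bands is at least $\mathrm{opt}$.

We have $2\beta=(4/\delta)(\kappa/2)$, and $\kappa/2$ is a power of 2. By (11), for some residue the last two terms of (13) sum to at most
$$(2+4/\delta)\cdot2\,\mathrm{opt}/s\le\delta\,\mathrm{opt}.$$
Also $3\kappa\nu(\alpha)/k=\delta\alpha\nu(\alpha)/2$, and these terms sum to at most $\delta\,\mathrm{opt}$. With (12) we obtain
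$$\mathrm{opt}\le(1+2\delta)\rho\big(c(x)+\delta\,\mathrm{opt}\big)+\delta\,\mathrm{opt}.$$
Thus $(1-5\delta)\,\mathrm{opt}\le(1+2\delta)\rho\,c(x)$, which proves the theorem for small $\delta$. □

Let $\rho^*$ be the infimum of the gaps of all relaxations of polynomial size. Each $LP_{TF^h}$ is such a relaxation, is stronger than its predecessor, and can be written down and solved in polynomial time. This gives two consequences.

**Corollary 9.1.** *The gaps of $LP_{TF^1},LP_{TF^2},\dots$ are nonincreasing and converge to $\rho^*$.*

**Corollary 9.2.** *For every fixed $\varepsilon>0$ and rational costs, a number between $\mathrm{opt}/(\rho^*+\varepsilon)$ and $\mathrm{opt}$ can be computed in polynomial time.*

## 7. Conclusion

### 7.1. The top of the hierarchy

With respect to worst-case gaps, the hierarchy of [19] can be completed by a single chain of flow relaxations. Any bound on the gap of a relaxation of polynomial size passes to this chain in the limit. Conversely, a lower bound valid for all members of the chain is valid for every relaxation of polynomial size.

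For example, the hypergraphic relaxation with components of at most $k$ terminals has a formulation of polynomial size [2]. It becomes a relaxation in our sense after division by $1+1/\lfloor\log_2k\rfloor$ [1]. So [10] gives $\rho^*\le\ln4$. In the other direction, Corollary 9.2 and the gap reduction of [5] give $\rho^*\ge96/95$ unless $\mathcal P=\mathcal{NP}$. We have not determined $\rho^*$.

### 7.2. Remarks

Theorem 9 compares gaps, not values on individual networks. This restriction is necessary, since a competing relaxation may contain the inequality $c\cdot X\ge\mathrm{opt}$ for any one cost vector. The theorem says nothing about constraints generated from the costs, or about semidefinite relaxations. The value of $h$ comes from repeated pigeonhole arguments and is far too large for computation.

For $h\le2$ there is only one topology on each set, so the variables $p^\tau$ first matter at $h=3$. We use their consistency in Lemma 4. We do not know whether Theorem 9 remains true when they are omitted and only the common flows to sets of terminals are kept.
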